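# Learning Binary Relations Using Weighted Majority Voting on Higher Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line prediction of an $n\times m$ binary matrix whose rows form $k$ clusters, apart from $\alpha$ noisy entries. Goldman and Warmuth gave a polynomial-time algorithm making $km+\tilde O(\sqrt{mn(n+\alpha)})$ mistakes. We give a deterministic polynomial-time algorithm that, for $k\le\sqrt n$ and every integer $q\ge1$, makes at most

$$km+\tilde O\Big(k^{1/q}(n+\alpha)+(k^2/n)^{1/(2q+2)}\sqrt{mn(n+\alpha)}\Big)$$

mistakes. For pure relations with $\sqrt m\le k\le n^{1/2-\gamma}$, where $\gamma>0$ is fixed and $n$ is polynomial in $m$, this is polynomially smaller than both their bound and the later margin bound $O(k(m+n))$. We prove sharper bounds for the same algorithm in two further ranges.

**Keywords:** on-line learning, mistake bounds, binary relation, matrix completion, method of moments

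## 1. Introduction

In this paper we show that a learner can predict a binary relation more accurately by controlling the higher moments of its own mistakes. We use the model of Goldman, Rivest and Schapire (1993). The target is an $n\times m$ matrix with entries $\pm1$. In each *trial* an adversary names an entry that it has not named before, the learner predicts its value, and the value is revealed.

We compare the learner with an arbitrary partition of the rows into $k\le n$ *clusters*, each having a *center* in $\{\pm1\}^m$. An entry is *noisy* if it disagrees with the center of its row, and $\alpha$ is the number of noisy entries. If $\alpha=0$ the relation is *pure*. The notation $\tilde O$ hides a fixed power of $\log(4nm)$.

With unlimited computation a pure relation can be learned with $km+O(n\lg k)$ mistakes. Goldman, Rivest and Schapire prove a lower bound of $km+(n-k)\lfloor\lg k\rfloor$. Two kinds of polynomial-time bounds are known.

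- Goldman and Warmuth (1995) keep a weight for each pair of rows. Their main theorem gives $km+\tilde O(\sqrt{mn(n+\alpha)})$ mistakes, and also $km+O(n^2+\alpha n)$. They ask whether a larger polynomial number of weights can do significantly better.
- Matrix prediction algorithms (Hazan, Kale & Shalev-Shwartz, 2012) exploit the margin of the target. For pure relations, the bound of Herbster, Pasteris and Pontil (2016) becomes $O(k(m+n)\log(m+n))$. Liu, Moridomi, Hatano and Takimoto (2020) remove the logarithm.

When $n\ge m$, the best published bounds that we know therefore spend about $\min\{k,\sqrt m\}$ mistakes on each row, in addition to $km$.

Our main contribution is the bound in the abstract (Theorem 2). It keeps the leading term $km$ exactly and multiplies the square-root term of Goldman and Warmuth by a power of $k^2/n$. One algorithm achieves it for all $k$, $\alpha$ and $q$ simultaneously, and its running time is a fixed polynomial in $n$ and $m$.

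A second contribution is a pair of sharper bounds for the same algorithm. Theorem 1 gives $(1+o(1))km$ mistakes, which is optimal, once $m/(n\log n)\to\infty$ and $\alpha=o(km)$. Theorem 3 improves the exponent $1/(2q+2)$ to $1/(2q)$ in part of the range and has a purely additive noise term.

Table 1 compares the bounds. It includes the bound (3) obtained below from tensor powers alone, to separate the effect of higher moments from that of our further steps.

| $n$ | $k$ | Earlier work | Bound (3) | Theorem 2 | Theorem 3 |
|---|---|---|---|---|---|
| $m^{6/5}$ | $m^{1/2}$ | $17/10$ | $17/10$ | $5/3$ | not applicable |
| $m^{3/2}$ | $m^{1/2}$ | $2$ | $2$ | $23/12$ | $19/10$ |
| $m^{7/4}$ | $m^{3/8}$ | $17/8$ | $33/16$ | $25/12$ | $2$ |
| $m^{5/2}$ | $m$ | $3$ | $3$ | $47/16$ | $41/14$ |

*Table 1.* The exponent of $m$ in the mistake bound for a pure relation.

Several of our tools come from elsewhere. The voting rule uses the matrix potential of Foster, Rakhlin and Sridharan (2018), a relative of the update of Tsuda, Rätsch and Warmuth (2005). Counting pairs of mistakes that share a cluster and a column is the "force" argument of Goldman and Warmuth. Higher moments are known to reduce the dependence on $k$ in statistical clustering (Hopkins & Li, 2018; Kothari, Steinhardt & Steurer, 2018) and in learning from small batches (Kong, Somani, Kakade & Oh, 2020).

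The difficulty is that a direct bound on the moment of order $2q$ reaches its full strength only with about $m^q$ rows. Our main proof replaces two of the $2q$ factors by comparisons with earlier rows of the cluster. This keeps the moment nonnegative and lowers the dimension in which it must be controlled.

Section 2 describes the voting rule, and Section 3 applies it to second moments. Section 4 develops the higher-moment estimate. Section 5 proves our main result, and Section 6 proves the refinement. Section 7 discusses what remains open.

## 2. Preliminaries

Put $\lambda=\lg(4nm)$. We write $A\lesssim B$ if $A\le\lambda^{O(1)}B$ with an absolute exponent. Vector norms are Euclidean, $\delta_i$ is a standard basis vector, and $1_C$ is the indicator vector of a set $C$.

Our algorithm remembers only its mistakes. We number them $t=1,\dots,\mu$. Mistake $t$ occurs at entry $(r_t,j_t)$, whose true value, or *label*, is $y_t$.

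A *test* computes a real matrix of fixed shape from the past mistakes and the position now being asked. It does not see the current label. We write $X_t$ for its output at mistake $t$, and the output is zero wherever we do not specify it. The algorithm in Figure 1 uses a *pool* of tests whose number, dimensions, norms and running times are all $(4nm)^{O(1)}$. The *rates* are the powers of two between $1/P$ and $P$, where $P$ is a sufficiently large fixed power of $4nm$.

> **Vote-On-Tests**
>
> Start with $S=0$. In each trial:
>
> 1. For each test, with current output $X$, and each rate $\eta$, form $\eta\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Let $A$ be the direct sum of these blocks.
> 2. Give each $y\in\{\pm1\}$ the weight $W_y=\operatorname{tr}\exp(S+yA-A^2/2)$.
> 3. Predict a value of largest weight.
> 4. If the label $y$ differs from the prediction, replace $S$ by $S+yA-A^2/2$.

*Figure 1.* The voting rule.

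**LEMMA 1** *At all times, for every test and all vectors $u,v$,*

$$\Big|\sum_t y_t\,u^TX_tv\Big|=O\Big(\sqrt{\lambda\rho\,\big(V+\rho/(nm)\big)}\Big),$$

*where $\rho=\|u\|^2+\|v\|^2$ and $V=\sum_t(\|X_tv\|^2+\|X_t^Tu\|^2)$.*

**Proof:** The Golden–Thompson inequality states that $\operatorname{tr}\exp(S+T)\le\operatorname{tr}(\exp S\exp T)$ for symmetric $S,T$. Since $\cosh x\le\exp(x^2/2)$, it gives $W_1+W_{-1}\le2\operatorname{tr}\exp S$. At a mistake the label has the smaller weight, so $\operatorname{tr}\exp S$ never increases. Its initial value is the dimension of $S$. Hence every eigenvalue of $S$ is at most $O(\lambda)$.

Evaluating the block with rate $\eta$ at $(u,\pm v)$ gives

$$2\eta\Big|\sum_t y_tu^TX_tv\Big|\le\eta^2V/2+O(\lambda\rho).$$

For $\rho>0$, choose $\eta$ within a factor two of $\sqrt{\lambda\rho/(V+\rho/(nm))}$. This rate is available because $V\le(4nm)^{O(1)}\rho$. ■

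Computing the weights with relative error $1/(4nm)$ increases the bound on $\operatorname{tr}\exp S$ only by a constant factor. Polynomially many bits therefore suffice. The lemma holds for all $u,v$ at once, so these vectors may depend on the target and on the whole session.

**LEMMA 2** *Suppose that some mistakes $t$ are assigned a group $e(t)$ and a vector $f_t$ before their labels are seen. Suppose that $\sum_{t\in e}\|f_t\|^2\le\kappa$ for every group $e$, where $\kappa\ge1$. Put $F_e=\sum_{t\in e}y_tf_t$. If the pool contains the test $X_t=\delta_{e(t)}f_t^T$, then for all $v$,*

$$\sum_e\langle F_e,v\rangle^2\lesssim\sum_t\langle f_t,v\rangle^2+\kappa\|v\|^2.$$

**Proof:** Let $z_e=\langle F_e,v\rangle$ and assume $z\ne0$. Apply Lemma 1 with $u=\|v\|z/\|z\|$. Its left side is $\|v\|\|z\|$, while $\rho=2\|v\|^2$ and $V\le\sum_t\langle f_t,v\rangle^2+\kappa\|v\|^2$. ■

Our pool consists of the tests used in Sections 3–6, for all values of their parameters. For each interval of columns it also contains the same tests for the submatrix on that interval. These copies ignore all other mistakes. No test depends on the clusters or their centers.

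## 3. A First Bound: Second Moments

We first treat the case where second moments suffice. This case supplies the exact leading term in our main result.

**THEOREM 1** *Vote-On-Tests makes at most $km+O(\alpha+k\sqrt{\lambda mn}+\lambda kn)$ mistakes.*

**Proof:** Assume $\mu\ge1$. Divide the mistakes in each column, in order, into *buckets* of size $2k$. The last bucket may be smaller. Let $g_t=\sum y_{t'}\delta_{r_{t'}}$, summed over the earlier mistakes $t'$ in the bucket of $t$. For each $i\le2k$ use the test that outputs $\delta_{r_t}g_t^T$ on the first $i$ mistakes of every bucket.

For each bucket and cluster, add the labels belonging to that cluster among the first $i$ mistakes of the bucket. Let $Z_i$ be the sum of the squares of these numbers, and let $Z=\max_iZ_i$. If $w_a$ is the indicator of cluster $a$, then the $i$th test satisfies

$$Z_i\le\mu+2\sum_a\sum_ty_tw_a^TX_tw_a .$$

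Apply Lemma 1 with $u=v=w_a$. Over all $a$, the values of $\rho$ add up to $2n$, and the values of $V$ add up to at most

$$\sum_t\Big(\sum_a\langle g_t,w_a\rangle^2+\|g_t\|^2\Big)\le2k(Z+\mu).$$

By Cauchy–Schwarz, $Z-\mu\le O(\sqrt{\lambda kn(Z+\mu)})$. Therefore

$$Z-\mu\le O\big(\sqrt{\lambda kn\mu}+\lambda kn\big).\tag{1}$$

Now suppose that a cluster has $d\ge1$ mistakes in a bucket, of which $\nu$ are noisy. Its label sum is $\pm(d-2\nu)$. Every integer $z$ satisfies $z^2\ge3z-2$, so

$$(d-2\nu)^2-d\ge2(d-1)-6\nu.$$

Apart from the noise terms, a bucket of size $s$ thus contributes at least $2\max\{s-k,0\}$ to $Z_{2k}-\mu$. This equals $s$ for a full bucket and is always at least $s-k$. Each column has at most one bucket that is not full, so

$$Z-\mu\ge\mu-km-6\alpha.$$

If $x=\mu-km$ is positive, (1) now gives $x\le6\alpha+O(k\sqrt{\lambda mn}+\sqrt{\lambda knx}+\lambda kn)$. Solving for $x$ proves the theorem. ■

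## 4. A Generalization: Higher Moments

Assume $m\ge2$. Fix integers $L\ge1$, $N\ge n$ and $h\ge0$ with

$$NL\le nm,\qquad m^h\le(nm)^4.\tag{2}$$

There are polynomially many such triples, and $h=O(\lambda)$.

Divide the mistakes in each row, in order, into *episodes* of $(h+3)L$ mistakes. Divide each episode into *phases* $0,\dots,h+2$ of $L$ mistakes. The last two phases are used only in Section 6. An episode is named by its row and serial number, so there are at most $nm$ names. Let $e(t)$ be the episode of mistake $t$. Put $x_e^l=\sum y_t\delta_{j_t}$, summed over phase $l$ of $e$. Since no entry is asked twice, $\|x_e^l\|^2$ is the number of mistakes in that phase.

If fewer than $N$ episodes are ever completed, then $\mu\le(N+n)(h+3)L\lesssim NL$. Our proofs will suppose otherwise and reach a contradiction. We stop the session when the $N$th episode is completed. Sums over episodes then run over the at most $2N$ episodes that have begun.

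For $c\in\{\pm1\}^m$ define

$$Q_e=\prod_{l=1}^h\frac{\langle x_e^l,c\rangle^2+L-\|x_e^l\|^2}{L}.$$

This number is nonnegative, and it equals $1$ until phase 1 begins. It equals $L^h$ for a complete episode that agrees with $c$. A *marking* is a rule that gives each episode a value $\beta_e\in\{-1,0,1\}$, fixed by the end of its phase 0. The next lemma says that $Q_e$ has average close to $1$ on every large marked set.

**LEMMA 3** *For each marking, polynomially many tests ensure that for all $c\in\{\pm1\}^m$,*

$$\Big|\sum_e\beta_e(Q_e-1)\Big|\lesssim\sqrt{m^h\sum_e|\beta_e|}+m^h .$$

**Proof:** For $0\le i\le hL$, let $Q_{e,i}$ be the value of $Q_e$ when at most the first $i$ mistakes after phase 0 are counted. Suppose that $t$ is the $i$th such mistake and lies in phase $l$. Let $x$ be the value of $x_e^l$ just before $t$, and put

$$b=x_e^1\otimes\dots\otimes x_e^{l-1},\qquad U=c^{\otimes l},\qquad T_t=L^{-l}(b\otimes\delta_{j_t})(b\otimes x)^T.$$

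The $l$th factor of $Q_e$ changes by $2y_tc_{j_t}\langle x,c\rangle/L$. Using $\|b\|^2=L^{l-1}$ and $\|x\|^2\le L$, we obtain

$$Q_{e,i}-Q_{e,i-1}=2y_tU^TT_tU,\qquad\|T_tU\|^2\le\frac{Q_{e,i-1}}L,\qquad\|T_t^TU\|^2\le\frac{Q_{e,(l-1)L}}L .$$

For each $\gamma\in\{\beta,|\beta|\}$, phase $l$ and cutoff $i_0$, use the test that outputs $\gamma_{e(t)}T_t$ on the mistakes of phase $l$ with $i\le i_0$. Let $Z=\max_i\sum_e|\beta_e|Q_{e,i}$. At $u=v=U$ each of these tests has $V\le2Z$ and $\rho\le2m^h$. Summing Lemma 1 over $l$ gives

$$\Big|\sum_e\gamma_e(Q_{e,i_0}-1)\Big|\lesssim\sqrt{m^h(Z+m^h)}.$$

Taking $\gamma=|\beta|$ and the maximizing cutoff shows that $Z\lesssim\sum_e|\beta_e|+m^h$. Taking $\gamma=\beta$ and $i_0=hL$ completes the proof. ■

The marking $\beta_e=1$ gives $\sum_eQ_e\lesssim N+m^h$. For a pure relation some center has $\sum_eQ_e\ge NL^h/k$. Taking $N=n$ and $h\ge1$ yields

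$$\mu\lesssim k^{1/h}\big(n+mn^{1-1/h}\big).\tag{3}$$

As Table 1 shows, this alone need not improve on earlier work. Our main proof uses markings with both signs.

## 5. The Main Bound: Pairs of Witnesses

Let $\Delta=\lceil NL/m\rceil$. Divide the phase 0 mistakes in each column, in order, into buckets of size $\Delta$, the last possibly smaller. There are at most $2NL$ such mistakes, and hence at most $3m$ buckets. Two episodes *meet* whenever one enters a bucket that already contains a mistake of the other.

For a phase 0 mistake $t$ of episode $e$, define a vector $g_t$ indexed by episodes. If $t$ creates the *first* meeting of $e$ and $s$, then $g_t(s)$ is the label of $s$ in this bucket. Otherwise $g_t(s)=0$. Put

$$G_e=\sum_{t\text{ in phase 0 of }e}y_tg_t .$$

Every coordinate of $G_e$ lies in $\{-1,0,1\}$ and is fixed when phase 0 of $e$ ends. We regard $G_e(s)$ as the verdict of the *witness* $s$ on whether $e$ belongs to its cluster.

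We use three kinds of tests:

1. For each pair of episodes, a scalar test that outputs the earlier of the two labels at each of their meetings.
2. The test of Lemma 2 for the vectors $g_t$, grouped by episode.
3. For each ordered pair $s,s'$, possibly equal, the tests of Lemma 3 for the marking $\beta_e=G_e(s)G_e(s')$.

### 5.1. The Analysis

Assume that $N\ge2\alpha$ and $NL\ge12km$, and that $N$ episodes are completed. At most $\alpha$ episodes contain a noisy entry. Some cluster therefore has a set $C$ of $K\ge N/(2k)$ complete episodes without noise. Define $Q_e$ using the center $c$ of this cluster. Let $d_B$ be the number of mistakes from $C$ in bucket $B$, and put

$$D=\sum_Bd_B^2,\qquad Y_e=\sum_{s\in C}G_e(s).$$

We estimate $\sum_eY_e^2Q_e$ in two ways. All its terms are nonnegative, so the episodes of $C$ give a lower bound (Lemma 4). Expanding $Y_e^2$ over pairs of witnesses gives an upper bound (Lemma 5). Lemma 6 compares the two.

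**LEMMA 4** *We have $D\ge K^2L^2/(3m)$ and $\sum_eY_e^2Q_e\gtrsim L^hD^2/K$.*

**Proof:** Since $\sum_Bd_B=KL$, the first claim follows from Cauchy–Schwarz. As $KL\ge6m$, it implies $D\ge2KL$. The number of meetings within $C$ is therefore $(D-KL)/2\ge D/4$.

Suppose that two episodes of $C$ meet $o$ times. Their labels agree at every meeting, so Lemma 1 for their scalar test gives $o=O(\sqrt{\lambda(o+1)})$. Thus $o=O(\lambda)$, and $\Omega(D/\lambda)$ distinct pairs in $C$ meet.

Each of these pairs contributes exactly $1$ to $\sum_{e\in C}Y_e$. By Cauchy–Schwarz, $\sum_{e\in C}Y_e^2\gtrsim D^2/K$. Finally, $Q_e=L^h$ on $C$. ■

**LEMMA 5** *We have $\sum_eY_e^2Q_e\lesssim\Delta D+K\sqrt{m^hL\Delta D}+K^2m^h$.*

**Proof:** Let $B(t)$ be the bucket of $t$. Then

$$\sum_{s\in C}|g_t(s)|\le d_{B(t)},\qquad\sum_td_{B(t)}^2\le\Delta D.$$

Lemma 2 with $v=1_C$ and $\kappa=L\Delta$ gives

$$\sum_eY_e^2\lesssim\Delta D+L\Delta K\le2\Delta D .$$

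Each episode has at most $L$ mistakes in phase 0, so

$$\sum_{s,s'\in C}\sum_e|G_e(s)G_e(s')|=\sum_e\Big(\sum_{s\in C}|G_e(s)|\Big)^2\le L\sum_td_{B(t)}^2\le L\Delta D .$$

Now sum Lemma 3 over the $K^2$ pairs of witnesses in $C$ and apply Cauchy–Schwarz:

$$\sum_eY_e^2(Q_e-1)=\sum_{s,s'\in C}\sum_eG_e(s)G_e(s')(Q_e-1)\lesssim K\sqrt{m^hL\Delta D}+K^2m^h .$$

Adding the bound on $\sum_eY_e^2$ proves the lemma. ■

**LEMMA 6** *Under the assumptions of this subsection, with $p=L^2/m$,*

$$1\lesssim\frac{k}{L^{h+1}}+\frac{k}{\sqrt{Np^{h+2}}}+\frac{kL^h}{Np^{h+2}} .$$

**Proof:** Dividing the bound of Lemma 5 by that of Lemma 4 gives

$$1\lesssim\frac{\Delta K}{L^hD}+\frac{K^2\sqrt{m^hL\Delta}}{L^hD^{3/2}}+\frac{K^3m^h}{L^hD^2}.$$

Substitute $D\ge K^2p/3$, $\Delta\le2Np/L$ and $m=L^2/p$. The right side is then at most a constant times

$$\frac{N}{KL^{h+1}}+\frac{\sqrt N}{Kp^{(h+2)/2}}+\frac{L^h}{Kp^{h+2}}.$$

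The claim follows from $K\ge N/(2k)$. ■

It remains to choose the parameters.

**THEOREM 2** *Suppose that the rows can be partitioned into $k\le\sqrt n$ clusters with noise $\alpha$. For every integer $q\ge1$, Vote-On-Tests makes at most*

$$km+\tilde O\Big(k^{1/q}(n+\alpha)+(k^2/n)^{1/(2q+2)}\sqrt{mn(n+\alpha)}\Big)$$

*mistakes. The hidden factor does not depend on $q$.*

**Proof:** Put $\varepsilon=(k^2/n)^{1/(2q+2)}\le1$. We first prove

$$\mu\le km+\tilde O\big((n+\alpha)(k^{1/q}+\varepsilon\sqrt m)\big).\tag{4}$$

Let $\Lambda$ be a sufficiently large fixed power of $\lceil\lambda\rceil$, and set

$$L=\lceil\Lambda k^{1/q}+\varepsilon\sqrt m\rceil,\qquad N=\Lambda^2(n+\alpha).$$

If $L\ge\Lambda k$, then (4) follows from Theorem 1, because $kn\le nL$ and $k\sqrt{mn}=\varepsilon^{q+1}n\sqrt m\le nL$. If $NL\ge nm$, then (4) follows from $\mu\le nm$.

In the remaining case $m\ge2$. Choose $h$ with $L^h<\Lambda k\le L^{h+1}$. Since $L^q\ge\Lambda k$, we have $h\le q-1$. Since $p\ge\varepsilon^2$,

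$$Np^i\ge N\varepsilon^{2q+2}\ge\Lambda^2k^2\qquad(1\le i\le q+1).\tag{5}$$

With $i=1$ this gives $NL=Npm/L\ge\Lambda km\ge12km$. With $i=h+2$ it gives

$$m^{h+2}\le NL^{2h+4}/(\Lambda k)^2\le NL^4\le(nm)^4.$$

Thus (2) holds, and Lemma 6 applies if $N$ episodes are completed. By (5) and the choice of $h$, each term on its right side is at most $1/\Lambda$. The hidden factor in that lemma does not depend on $\Lambda$, so we have a contradiction. Hence $\mu\lesssim NL$, which proves (4).

To improve the dependence on $\alpha$, divide the columns into intervals of width $w=\lceil mn/(n+\alpha)\rceil$, the last possibly shorter. Since $\alpha\le nm$, we have $w\le2mn/(n+\alpha)$. There are at most $2(n+\alpha)/n$ intervals.

The pool contains the tests for every interval. Hence (4) applies to each interval with its own width and noise, and with the original value of $\lambda$. Summing gives

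$$\mu\le km+\tilde O\big((n+\alpha)(k^{1/q}+\varepsilon\sqrt w)\big),$$

and the theorem follows. ■

With $q=1+\lceil\lg k\rceil$, Theorem 2 is at least as strong as the square-root bound of Goldman and Warmuth, up to logarithms, for every $\alpha$ and every $k\le\sqrt n$. A constant value of $q$ gives a polynomial gain.

**COROLLARY 1** *Fix $\gamma,\sigma>0$ and let $q=\lceil2\sigma\rceil$. A pure relation with $k\le n^{1/2-\gamma}$ and $n\le m^\sigma$ is learned with at most*

$$km+\tilde O\big(nm^{1/4}+n^{1-\gamma/(q+1)}\sqrt m\big)$$

*mistakes. If also $k\ge\sqrt m$, this is polynomially smaller than both $n\sqrt m$ and $kn$.*

**Proof:** Apply Theorem 2, using $k^{1/q}\le m^{1/4}$ and $k^2/n\le n^{-2\gamma}$. If $k\ge\sqrt m$, then $kn\ge n\sqrt m$ and $km\le k^2\sqrt m\le n^{1-2\gamma}\sqrt m$. ■

## 6. A Refinement: Exchanging Columns Between Rows

We now compare two episodes directly, without witnesses. The main test pairs each episode with a column of the other. This exchange of indices comes from the refutation of random 3-XOR formulas and from tensor completion (see Barak & Moitra, 2016). Because the adversary chooses the positions, the vectors in the test may be concentrated in a few directions. We correct for this using on-line ridge regression (Vovk, 2001; Azoury & Warmuth, 2001).

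**LEMMA 7** *Let $a_1,a_2,\dots$ have norm at most $1$, and let $\tau>0$. Put $\Sigma_t=\tau\,\mathrm{Id}+\sum_{s\le t}a_sa_s^T$ and $\tilde a_t=\tau\Sigma_t^{-1}a_t$. Let $H$ be lower triangular with $H_{ts}=a_s^T\Sigma_t^{-1}a_t$ for $s\le t$. Write $H_t$ for its $t$th row and put $f_t=(\tilde a_t,\sqrt\tau H_t)$. Then*

$$a_t=\tilde a_t+\sum_sH_{ts}a_s,\qquad\|f_t\|\le1,\qquad\sum_tf_tf_t^T\preceq4\tau\,\mathrm{Id}.$$

**Proof:** The identity is the expansion of $\Sigma_t\Sigma_t^{-1}a_t$. For $s\le t$,

$$\langle f_s,f_t\rangle=\tau a_s^T\Sigma_s^{-1}\Sigma_s\Sigma_t^{-1}a_t=\tau H_{ts}.$$

In particular $\|f_t\|^2=\tau H_{tt}\le1$. The Gram matrix $\Gamma$ of the $f_t$ satisfies $\tau HH^T\preceq\Gamma\preceq\tau(H+H^T)$. In operator norm this gives $\|H\|^2\le2\|H\|$. Hence $\|H\|\le2$ and $\|\Gamma\|\le4\tau$. ■

Use the episodes of Section 4, and put

$$q=h+2,\qquad\tau=NL/m^{q-1}+m+L^2.$$

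For an episode that has finished phase $h$, let $b_e=L^{-h/2}x_e^1\otimes\dots\otimes x_e^h$, with $b_e=1$ if $h=0$. For each column $j$, list the vectors $b_e$ in the order in which episodes make a phase $q-1$ mistake in column $j$. Apply Lemma 7 to this list with parameter $\tau$, and call the outputs $f_{ej}$. Put $f_{ej}=0$ if $e$ is not on the list.

Place the outputs for different columns in disjoint blocks of coordinates, and define

$$a_e=L^{-1/2}\sum_jx_e^{q-1}(j)\,f_{ej}.$$

Then $\|a_e\|\le1$, and $a_e$ is known before phase $q$ of $e$ begins.

Fix $c\in\{\pm1\}^m$. For an interval $I$ of mistake numbers, let $\theta_{Is}=\sum y_tc_{j_t}$, summed over the phase $q$ mistakes of episode $s$ that lie in $I$. In every application of Lemma 2 below, the groups are episodes.

**LEMMA 8** *The vectors $a_e$ have the following properties.*

*(a) For all $v$, $\sum_e\langle a_e,v\rangle^2\lesssim(\tau/L)\|v\|^2$.*

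*(b) Some $U$ with $\|U\|^2\lesssim m^{q-1}$ satisfies $\langle a_e,U\rangle=L^{-(q-1)/2}\prod_{l=1}^{q-1}\langle x_e^l,c\rangle$ for all $e$.*

*(c) For all $e$ and $I$, $\sum_s\theta_{Is}^2\langle a_e,a_s\rangle^2\lesssim\tau$.*

**Proof:** Part (a) is Lemma 2 for the vectors $f_{ej}$ with $\kappa=L\le\tau$, combined with Lemma 7.

For (b), let block $j$ of $U$ be $c_j(c^{\otimes h},\tau^{-1/2}\xi_j)$, where $\xi_j$ contains the numbers $\langle b_s,c^{\otimes h}\rangle$ for the list of column $j$. The identity in Lemma 7 gives $\langle f_{ej},U\rangle=c_j\langle b_e,c^{\otimes h}\rangle$ for every $e$ on that list. This proves the formula. Each episode is on at most $L$ lists, so Lemma 3 gives

$$\|U\|^2\le m^{h+1}+\frac L\tau\sum_eQ_e\lesssim m^{h+1}+\frac L\tau(N+m^h)\lesssim m^{q-1}.$$

For (c), the term $s=e$ is at most $L^2\le\tau$. For each pair $s\ne e$ use a scalar test. At the later of their two phase $q-1$ mistakes in a common column $j$, it outputs the earlier label times $\langle f_{ej},f_{sj}\rangle$. Lemma 1 gives

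$$L^2\langle a_e,a_s\rangle^2\lesssim\sum_j\langle f_{ej},f_{sj}\rangle^2+1/(nm).$$

For each $I$ and $j$, apply Lemma 2 to the vectors $f_{e(t)j}\otimes\delta_{j_t}$ at the phase $q$ mistakes in $I$. With $\kappa=L$ and $v=f_{ej}\otimes c$, it yields

$$\sum_s\theta_{Is}^2\langle f_{ej},f_{sj}\rangle^2\lesssim L\tau+Lm\le2L\tau.$$

At most $L$ columns have $f_{ej}\ne0$. Also $|\theta_{Is}|\le L$, and there are at most $nm$ episodes. The terms $s\ne e$ therefore total $\lesssim\tau+1$. ■

**LEMMA 9** *For every set $C$ of $K$ complete episodes, the vector $z=\sum_{e\in C}\langle x_e^q,c\rangle a_e$ satisfies*

$$\|z\|^2\lesssim K\big(\tau+\sqrt{mL\tau}\big).$$

**Proof:** All sums over mistakes in this proof are restricted to phase $q$. Arrange the mistake numbers as the leaves of a complete binary tree of depth $\lceil\lg nm\rceil$, whose nodes are intervals. Put $z_I=\sum_{s\in C}\theta_{Is}a_s$. Let $\Phi$ be the largest value of $\sum_I\|z_I\|^2$ over the levels of the tree.

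At the leaves this sum is at most $KL$, and at the root it is $\|z\|^2$. Moving up one level adds $2\sum\langle z_J,z_I\rangle$, summed over left and right siblings $I,J$. We fix a level and bound this increment.

*Splitting the vectors.* For each interval $I$ of the level and each column $j$, apply Lemma 7 with parameter $L$ to the vectors $a_{e(t)}$ with $t\in I$ and $j_t=j$. This gives $\tilde a_t$ and $H_t$, where we index the coordinates of $H_t$ by mistake numbers. Different lists use disjoint coordinates, so $\|H_t\|^2\le1/L$ and $\sum_t\langle H_t,\xi\rangle^2\le4\|\xi\|^2$ for all $\xi$. Define

$$\tilde u_{Is}=\sum_{t\in I,\ e(t)=s}y_tc_{j_t}\tilde a_t,\qquad\hat u_{Is}=\theta_{Is}a_s-\tilde u_{Is},\qquad w_{Ij}=\sum_{t\in I,\ j_t=j,\ e(t)\in C}y_t\tilde a_t .$$

Given any vectors $v_I$, put $\xi(t)=c_{j_t}\langle a_{e(t)},v_I\rangle$ for $t\in I$. Then $\langle H_t,\xi\rangle=c_{j_t}\langle a_{e(t)}-\tilde a_t,v_I\rangle$. Lemma 2 for the vectors $H_t$ with $\kappa=1$, followed by Lemma 8(a), gives

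$$\sum_s\Big(\sum_I\langle\hat u_{Is},v_I\rangle\Big)^2\lesssim\|\xi\|^2\lesssim\tau\sum_I\|v_I\|^2 .\tag{6}$$

Take a single nonzero $v_I=a_e$ in (6) and use Lemma 8(c). For all $e$ and $I$ we obtain

$$\sum_s\langle a_e,\tilde u_{Is}\rangle^2\lesssim\tau .\tag{7}$$

Next apply Lemma 2 to the vectors $\tilde a_t$, placed in disjoint blocks for different pairs $(I,j)$. With $\kappa=L$, it gives $\sum_s\langle F_s,v\rangle^2\lesssim L\|v\|^2$ for all $v$. Hence

$$\sum_{I,j}\|w_{Ij}\|^2=\Big\|\sum_{s\in C}F_s\Big\|^2\lesssim KL .\tag{8}$$

*The exchange test.* For $t$ in a right sibling $J$ with left sibling $I$, output

$$X_t=\sum_{t'\in I}y_{t'}\langle a_{e(t)},\tilde a_{t'}\rangle\,(\delta_{e(t)}\otimes\delta_{j_{t'}})(\delta_{e(t')}\otimes\delta_{j_t})^T .$$

Let $\Psi=1_C\otimes c$, so that $\|\Psi\|^2=Km$. Direct expansion gives

$$\|X_t\Psi\|^2=\sum_j\langle a_{e(t)},w_{Ij}\rangle^2,\qquad\|X_t^T\Psi\|^2=1_C(e(t))\sum_s\langle a_{e(t)},\tilde u_{Is}\rangle^2 .$$

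Summed over $t$, the first expression is $\lesssim KL\tau$ by Lemma 8(a) and (8). The second is $\lesssim KL\tau$ by (7). Lemma 1 now yields

$$\sum_{(I,J)}\Big\langle z_J,\sum_{s\in C}\tilde u_{Is}\Big\rangle=\sum_ty_t\Psi^TX_t\Psi\lesssim K\sqrt{mL\tau}.$$

For the remaining part, use (6) with $v_I=z_J$ on left siblings and zero on right siblings. Cauchy–Schwarz gives

$$\sum_{(I,J)}\Big\langle z_J,\sum_{s\in C}\hat u_{Is}\Big\rangle\lesssim\sqrt{K\tau\Phi}.$$

These two parts add up to half the increment. Summing over the $O(\lambda)$ levels, we obtain $\Phi\lesssim KL+K\sqrt{mL\tau}+\sqrt{K\tau\Phi}$. Solving for $\Phi$ proves the lemma. ■

**THEOREM 3** *Let $q\ge2$ be an integer, and suppose that*

$$L_0=\max\Big\{k^{1/q},\ \big(k^2m^q/n\big)^{1/(2q)},\ \big(km^q/n\big)^{2/(2q+1)}\Big\}\le\sqrt m .$$

*Then Vote-On-Tests makes $\tilde O(nL_0+\alpha)$ mistakes.*

**Proof:** Let $\Lambda$ be a sufficiently large fixed power of $\lceil\lambda\rceil$. Put $L=\lceil\Lambda L_0\rceil$ and $N=n+\lceil8\alpha/L\rceil$. We may assume $NL<nm$, since otherwise the claim is immediate. The hypothesis implies $m^{q/2-1/4}\le n$, so (2) holds with $h=q-2$.

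Suppose that $N$ episodes are completed. At most $4\alpha/L\le N/2$ of them contain more than $L/4$ noisy entries. Thus some cluster, with center $c$, has a set $C$ of $K\ge N/(2k)$ complete episodes with at most $L/4$ noisy entries each. If $e\in C$ has $\nu_l$ noisy entries in phase $l$, then

$$\prod_{l=1}^q\langle x_e^l,c\rangle=L^q\prod_{l=1}^q(1-2\nu_l/L)\ge L^q/2 .$$

By Lemma 8(b), $\langle z,U\rangle\ge KL^{(q+1)/2}/2$, and so $\|z\|^2\gtrsim K^2L^{q+1}/m^{q-1}$. Lemma 9 gives

$$\frac{NL^{q+1}}{km^{q-1}}\lesssim\tau+\sqrt{mL\tau}\lesssim\frac{NL}{m^{q-1}}+L\sqrt{\frac N{m^{q-2}}}+(m+L^2)\sqrt L .$$

Equivalently,

$$1\lesssim\frac k{L^q}+\frac{km^{q/2}}{L^q\sqrt N}+\frac{km^q}{NL^{q+1/2}}\Big(1+\frac{L^2}m\Big).$$

The first two terms are at most $\Lambda^{-2}$ each. Since $L\le2\Lambda\sqrt m$, the third is at most $\Lambda^{-5/2}(1+4\Lambda^2)\le5\Lambda^{-1/2}$. This is a contradiction. Hence $\mu\lesssim NL\lesssim nL_0+\alpha$. ■

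When the middle term of $L_0$ is the largest, the bound reads $\tilde O\big((k^2/n)^{1/(2q)}n\sqrt m+\alpha\big)$. This happens, for example, when $L_0\le\sqrt m$ and $1\le m^q/n\le k^{2/(2q-1)}$.

## 7. Concluding Remarks

We have shown that the term $n\sqrt m$ in the bound of Goldman and Warmuth can be reduced by a polynomial factor whenever $k$ is polynomially below $\sqrt n$ and the two dimensions are polynomially related. The algorithm is deterministic, works for every presentation order, and keeps the optimal leading term $km$.

We have not optimized the logarithmic factors or the running time, which is a large polynomial. Theorem 2 says nothing for $k>\sqrt n$. For extremely wide matrices, the earlier bound $km+O(n^2+\alpha n)$ can still have the smaller second term.

We also prove no lower bound matching Theorems 2 and 3, and a gap to $km+O(n\lg k)$ remains. Can the exponent $1/(2q)$ be reached throughout the range of Theorem 2? The principal obstacle in our proof is Lemma 8(c), which requires $\tau\ge m$.

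## References

Azoury, K. & Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43.

Barak, B. & Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *Conference on Learning Theory*. arXiv:1501.06521.

Foster, D., Rakhlin, A. & Sridharan, K. (2018). Online learning: Sufficient statistics and the Burkholder method. *Conference on Learning Theory*. arXiv:1803.07617.

Goldman, S., Rivest, R. & Schapire, R. (1993). Learning binary relations and total orders. *SIAM Journal on Computing*, 22(5), 1006–1034.

Goldman, S. & Warmuth, M. (1995). Learning binary relations using weighted majority voting. *Machine Learning*, 20, 245–271.

Hazan, E., Kale, S. & Shalev-Shwartz, S. (2012). Near-optimal algorithms for online matrix prediction. *Conference on Learning Theory*. arXiv:1204.0136.

Herbster, M., Pasteris, S. & Pontil, M. (2016). Mistake bounds for binary matrix completion. *Advances in Neural Information Processing Systems*, 29, 3954–3962.

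Hopkins, S. & Li, J. (2018). Mixture models, robustness, and sum of squares proofs. *ACM Symposium on Theory of Computing*.

Kong, W., Somani, R., Kakade, S. & Oh, S. (2020). Robust meta-learning for mixed linear regression with small batches. arXiv:2006.09702.

Kothari, P., Steinhardt, J. & Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *ACM Symposium on Theory of Computing*.

Liu, Y., Moridomi, K., Hatano, K. & Takimoto, E. (2020). A generalised log-determinant regularizer for online semi-definite programming and its applications. arXiv:2012.05632.

Tsuda, K., Rätsch, G. & Warmuth, M. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research*, 6.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*, 69.
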